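# Competitive Prediction Under k-Wise Independent Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this correspondence, we ask how much independence the noise must have if a bounded individual signal is to be predicted competitively from its noisy past, under expected square error. Kozat and Singer obtained logarithmic regret for i.i.d. noise. We assume only bounded, zero mean noise, with variance bounded away from zero, that is $k$-wise independent for a fixed $k\ge2$. Against linear predictors of fixed order that switch $r\ge2$ times in $n$ samples, the minimax regret is of exact order $r(n/r)^{1/(1+\lfloor k/4\rfloor)}$. Without switching, it is of order $n$ for $k\le3$ and is $O(\ln n)$ for $k\ge4$. Against $m$ algorithms whose outputs do not depend on the noise, it is of order $m\ln(en/m)$ for $k\le3$ and $2\le m\le n$. For $k\ge4$ it is of order $\min\{n,m^{1/\lfloor k/2\rfloor}\}$, up to an additive $\ln^5n$ that is absent for outputs in a fixed finite alphabet. The lower bounds hold even when the noise law is known. The two main upper bounds are nonconstructive and assume that $n$ and $r$ are known.**

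***Index Terms*—Additive noise, competitive prediction, limited independence, lower bounds, minimax regret.**

## I. Introduction

In this correspondence, we study the prediction of a deterministic bounded signal $x_t$ from the past samples of $y_t=x_t+z_t$, when the noise samples $z_t$ are not fully independent. The clean signal is never revealed. A sequential predictor $\hat x_t$ is compared with a competitor $g_t$, which may be tuned to the whole clean signal, through the regret

$$E\sum_{t=1}^n\big[(x_t-\hat x_t)^2-(x_t-g_t)^2\big].\tag{1}$$

For i.i.d. noise, Kozat and Singer [1] bounded (1) by $O(\ln m)$ against $m$ given algorithms, by $O(\ln n)$ against linear predictors of fixed order, and by $O(r\ln n)$ against linear predictors with $r$ switches. All three results rest on the identity

$$(x_t-\hat x_t)^2-(x_t-g_t)^2=(y_t-\hat x_t)^2-(y_t-g_t)^2+2z_t(\hat x_t-g_t).\tag{2}$$

The last term has mean zero because $z_t$ is independent of its entire past. This assumption looks stronger than necessary, since the expected loss of every linear competitor depends only on the second moments of the noise. It also excludes pseudo-noise generated from a short random seed, which is typically only *$k$-wise independent*: any $k$ samples are independent.

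We determine how far the results of [1] extend to such noise. The linear bound survives exactly when $k\ge4$. The other two fail for every fixed $k$, and we find the rates that replace them. In particular, the switching regret is $\Theta(\sqrt{rn})$ for $4\le k\le7$ and $\Theta(r^{2/3}n^{1/3})$ for $8\le k\le11$.

Noisy individual sequences were studied for binary prediction in [2] and for filtering in [3]. Logarithmic upper and lower bounds for noiseless linear prediction and regression appear in [4]–[6]. Later work treats randomly flipped losses [7], tracking of a piecewise constant mean from sub-Gaussian samples [8], and stochastic optimization with dependent data that forget their past [9]. In contrast, $k$-wise independent noise can be a deterministic function of a few of its past samples. We know of no earlier minimax rates for (1) under such noise. Polynomial dependence on the number of models under moment conditions is familiar in batch model selection [10]. The additional difficulty here is that a sequential predictor changes its decision at every sample, and the noise can be correlated with each change.

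Our lower bounds use the known fact that $k$-wise independent bits can be constant with only polynomially small probability [11], [12]. We use it to let the signal and the noise exchange roles. Our upper bounds start from the combination of minimax duality and information bounds developed for bandits in [13], [14]. We then show that the posterior mean of the competitor varies too little to correlate strongly with the noise. For this we use dyadic decompositions in the manner of Young [15], Lépingle's inequality [16], and an inequality for the posterior error of a switching parameter (Lemma 3).

Section II treats the finite, linear and switching classes in turn. Section III gives two examples, and Section IV concludes.

## II. Prediction Under k-Wise Independent Noise

Fix $A_x>0$, $0<\sigma<A_z$, an order $p\ge1$ and an integer $k\ge2$. The positive constants $c,C$ depend only on these, and $\asymp$ denotes equality up to such constants. Let $n\ge2$, $|x_t|\le A_x$ and $A_y=A_x+A_z$. All signals vanish for $t\le0$. A noise law is *admissible* if it is $k$-wise independent and

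$$Ez_t=0,\qquad |z_t|\le A_z,\qquad Ez_t^2\ge\sigma^2\qquad(1\le t\le n).$$

An *instance* consists of a signal, an admissible law, a competitor and, for the finite class, the outputs of the $m$ algorithms. It is fixed before the noise is drawn. The *minimax regret* is the infimum over predictors of the supremum of (1) over instances. Predictors may know the fixed parameters, $n$, $m$ and $r$.

We use three standard facts.

*Moments.* A polynomial of degree at most $k$ in the noise has the same mean as it has for independent samples with the same marginals. In particular, let $\xi_t$ be $z_ty_{t-i}$ with $1\le i\le p$, or $y_{t-i}y_{t-j}-Ey_{t-i}y_{t-j}$ with $0\le i,j\le p$. Splitting times modulo $p+1$ and applying Hoeffding's inequality gives, for every interval $I$ and integer $q\ge1$,

$$E\Big|\sum_{t\in I}\xi_t\Big|^{2q}\le C|I|^q\qquad\text{if }4q\le k.\tag{3}$$

*Ridge prediction* [4]. For $\mathbf h_t\in[-A_y,A_y]^d$ and $\delta>0$, the predictor

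$$\hat x_t=\mathbf h_t^T\Big(\delta I+\sum_{l\le t}\mathbf h_l\mathbf h_l^T\Big)^{-1}\sum_{l<t}y_l\mathbf h_l\tag{4}$$

satisfies, for all $\mathbf w$ and all $|y_t|\le A_y$,

$$\sum_t(y_t-\hat x_t)^2-\sum_t(y_t-\mathbf w^T\mathbf h_t)^2\le\delta|\mathbf w|^2+dA_y^2\ln(1+nA_y^2/\delta).\tag{5}$$

*Codes* [11]. For $N$ a power of two and $q\ge0$, the dual of the extended BCH code, written with signs, is a linear code $\mathcal C\subset\{\pm1\}^N$ with $|\mathcal C|\le2N^q$. It contains the all-ones word, and a uniform codeword has $(2q+1)$-wise independent uniform entries. For $q=0$ it consists of the two constant words, and $N$ may be arbitrary.

In all lower bounds we draw the instance at random, with

$$x_t=a\alpha_t,\qquad z_t=a\beta_t+\sigma\eta_t,\qquad a=\min\{A_x,A_z-\sigma,\sigma/2\}.\tag{6}$$

Here $\alpha,\beta,\eta$ are mutually independent sign sequences, $\eta$ is i.i.d. uniform, and $\beta$ is $k$-wise independent and uniform. This noise is admissible and identically distributed. Its law may be revealed to the predictor.

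For the upper bounds, suppose that $g_t=\mathbf u_t^T\mathbf h_t$, where $\mathbf h_t$ is observed before predicting and has entries in $[-A_y,A_y]$. Suppose that $|\mathbf u_t|_1\le C$ and that the sequence $\mathbf u=(\mathbf u_t)$ belongs to a finite set $\mathcal U$.

A tilde denotes rounding toward zero to a multiple of $1/n$. Data already confined to a fixed finite set are left unrounded. Let $\mathcal F_t$ be generated by $\tilde y_1,\dots,\tilde y_{t-1}$ and $\tilde{\mathbf h}_1,\dots,\tilde{\mathbf h}_t$. A *prior* is a finitely supported distribution on instances. Under a prior, define

$$\mathbf e_t=E[\mathbf u_t|\mathcal F_t]-\mathbf u_t,\qquad\varepsilon_t=\mathbf e_t^T\mathbf h_t,\qquad V=\sum_t\varepsilon_t^2 .$$

**Lemma 1:** The minimax regret is at most

$$C+4A_y^2\ln|\mathcal U|+\sup_{\text{priors}}\Big\{2E\sum_tz_t\varepsilon_t-\tfrac12EV\Big\}.$$

*Proof of Lemma 1:* Predictors that map the rounded data into $[-A_x,A_x]$ form a finite-dimensional cube. The average regret is continuous and convex on this cube and affine in the prior. By the minimax theorem [17], it suffices to bound the regret of $\hat x_t=E[x_t|\mathcal F_t]$ under each prior.

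Replacing $\mathbf h_t$ by $\tilde{\mathbf h}_t$ changes each summand by at most $C/n$. After this replacement, $\bar g_t=E[g_t|\mathcal F_t]$ equals $g_t+\varepsilon_t$, and $E[\varepsilon_t|\mathcal F_t]=0$. The expected loss of $\hat x_t$ is at most that of $\bar g_t$, so the regret at time $t$ is at most

$$E[-2x_t\varepsilon_t-\varepsilon_t^2]\le E[2z_t\varepsilon_t-\tfrac12\varepsilon_t^2]+E[-2\tilde y_t\varepsilon_t-\tfrac12\varepsilon_t^2]+C/n .$$

In the last expectation we may replace $\tilde y_t$ by $b_t=E[\tilde y_t|\mathcal F_t,\mathbf u]-E[\tilde y_t|\mathcal F_t]$. That expectation is then at most $2Eb_t^2$. By Pinsker's inequality, $2Eb_t^2\le4A_y^2I(\mathbf u;\tilde y_t|\mathcal F_t)$. These mutual informations sum to at most $\ln|\mathcal U|$. □

### A. Finite Competition Class

Before predicting $x_t$, we observe the outputs $f_{j,t}\in[-A_x,A_x]$ of $m\ge2$ algorithms. The competitor is one of them. The outputs may depend arbitrarily on the clean signal, as in the experiment of [1, Fig. 2(b)], but not on the noise. Section III shows that this restriction cannot be dropped. Let $R_{\rm fin}$ be the minimax regret.

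**Theorem 1:** Suppose that the outputs do not depend on the noise. If $k\in\{2,3\}$ and $m\le n$, then

$$R_{\rm fin}\asymp m\ln(en/m).\tag{7}$$

If $k\ge4$ and $q=\lfloor k/2\rfloor$, then

$$c\min\{n,m^{1/q}\}\le R_{\rm fin}\le C\min\{n,\ m^{1/q}+\ln^5n\}.\tag{8}$$

If the outputs lie in a fixed finite alphabet, the term $\ln^5n$ can be deleted, with $C$ depending on the alphabet. Both lower bounds hold with outputs in $\{\pm a\}$.

Thus two binary algorithms force regret of order $\ln n$ under three-wise independence, but only bounded regret under four-wise independence.

*Proof of Theorem 1:* We begin with the lower bounds. Suppose that $\alpha$ and $\beta$ have the same law up to time $t$. Exchanging them leaves the observations unchanged, so every predictor satisfies

$$E(x_t-\hat x_t)^2=\tfrac12E\big[(a\alpha_t-\hat x_t)^2+(a\beta_t-\hat x_t)^2\big]\ge\tfrac{a^2}4E(\alpha_t-\beta_t)^2=\tfrac{a^2}2.\tag{9}$$

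For (8), let $N$ be the largest power of two not exceeding $\min\{n,(m/2)^{1/q}\}$. The algorithms output $a$ times the words of $\mathcal C$, with repetitions if needed. Let $\alpha,\beta$ be uniform codewords. After time $N$, the signal and all outputs equal $a$, and $\beta$ continues with fresh independent signs. One algorithm has zero loss, so (9) gives regret at least $a^2N/2$.

For (7), take $2^h\ge n$, and let $d_i(t)$ be the $i$th least significant binary digit of $t-1$. For $b\in\{\pm1\}^{h+1}$, put $W_b(t)=b_0\prod_{i=1}^hb_i^{d_i(t)}$. Let $\beta=W_b$ with $b$ uniform. This sequence is three-wise independent.

Let $M=2^l$ be the largest power of two with $2M\le m$. The algorithms output the $2M$ sequences $aW_{b'}$ with $b'_{l+1}=\dots=b'_h=1$, and the signal is uniform among them. For $l\le i\le h$, the event $b_{l+1}=\dots=b_i=1$ has probability $M/2^i$. Given this event, $\alpha$ and $\beta$ have the same law up to time $2^i$. By (9), the expected loss at time $t$ is at least $(a^2/2)\min\{1,M/(2t)\}$. Summing over $t$ proves the lower bound in (7).

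For the upper bound in (7), use (4) with $\mathbf h_t=(f_{j,t})_j$ and $\delta=m$. This predictor is linear in the past noise, so the last term of (2) has mean zero. Then (5) gives the result. This completes the first part of the proof. □

It remains to prove the upper bound in (8). Predicting zero gives $Cn$. For the other bound we may round the outputs, at cost $C$, and apply Lemma 1 with $|\mathcal U|=m$.

Fix a prior, and let $J$ be the index of the competitor. Put $\pi_{j,t}=P(J=j|\mathcal F_t)$ and $d_{j,t}=f_{j,t}-f_{J,t}$, so that $\varepsilon_t=\sum_j\pi_{j,t}d_{j,t}$. For $T=1,2,4,\dots$, define

$$I_{j,T}=\Big\{t\le n:\ T\le1+\sum_{l\le t}d_{j,l}^2<2T\Big\},\qquad P_T=P(1+4V\ge T),$$

where $t\ge1$. Given the instance, the intervals $I_{j,T}$ are deterministic.

*Step 1: variation of the posterior.* For $2<v\le3$ and an interval $I$, define

$$\|\pi_j\|_{v,I}=\sup_{t_0<t_1<\cdots}\Big(\sum_i|b_{t_{i+1}}-b_{t_i}|^v\Big)^{1/v},$$

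where $b_t=\pi_{j,t}$ on $I$ and $b_t=0$ elsewhere on $\mathbb Z$. This $v$-variation increases with $I$ and is subadditive when $I$ is split. We claim that, for $1<s\le4/3$,

$$\Big(E\sum_j\|\pi_j\|_{v,I_{j,T}}^s\Big)^{1/s}\le\frac{C_s}{v-2}P_T^{2/3}.\tag{10}$$

Lépingle's inequality states that the $v$-variation of a finite martingale has $L^s$ norm at most $C_s/(v-2)$ times that of its last term. See [16], and [18] for the dependence on $v$. Combine it with Doob's maximal inequality and $\pi_{j,n}^s\le\pi_{j,n}$. For every stopping time $\tau$ we obtain, on $\{\tau\le n\}$,

$$E\big[\|\pi_j\|^s_{v,[\tau,n]}\,\big|\,\mathcal F_\tau\big]\le K^s\pi_{j,\tau},\qquad K=C_s/(v-2)\ge1.\tag{11}$$

Let $\Gamma(I)=(\sum_j\|\pi_j\|_{v,I}^s)^{1/s}$, and note that $\Gamma(\{t\})\le2$. Following the John–Nirenberg argument, put $\tau_0=1$ and let $\tau_{i+1}$ be the first $t$ with $\Gamma([\tau_i,t])>2K$. By (11) and Markov's inequality, $P(\tau_i\le n)\le2^{-i}$. Since $\Gamma([1,n])\le2K\,\#\{i:\tau_i\le n\}$, its $L^{12}$ norm is at most $CK$. By Hölder's inequality, the event $\{1+4V\ge T\}$ therefore contributes at most $CKP_T^{2/3}$ to (10).

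For the complementary event, let $V_j(t)=\sum_{l\le t}(f_{j,l}-\bar g_l)^2$, where $\bar g_l=\sum_i\pi_{i,l}f_{i,l}$. This process is adapted, $V_J(n)=V$, and

$$\sum_{l\le t}d_{j,l}^2\le2V_j(t)+2V.$$

Let $\theta_j$ be the first time at which $1+4V_j(t)\ge T$. If $1+4V<T$, then $I_{j,T}\subset[\theta_j,n]$. By (11),

$$E\sum_j\|\pi_j\|^s_{v,[\theta_j,n]}\le K^s\sum_jP(J=j,\ \theta_j\le n)=K^sP_T.$$

Since $P_T^{1/s}\le P_T^{2/3}$, this proves (10).

*Step 2: decomposition of the noise.* Fix the instance, $j$ and $T$. Discard from $I_{j,T}$ the times with $d_{j,t}=0$. At most $n_T$ times remain, where $n_T=n$ in general and $n_T=CT$ for a fixed alphabet. Give each remaining time the mass

$$\omega_t=\frac{d_{j,t}^2}{4T}+\frac1{2n_T}.$$

The total mass is at most one. Generation 0 consists of a single cell containing all these times. To form the next generation, split each cell that is not a singleton into a weighted median point and the parts to its left and right. Generation $h$ has at most $3\cdot2^h$ cells, each of mass at most $2^{1-h}$. The splitting ends by generation $H_T=\lfloor\log_2n_T\rfloor+1$.

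For a cell $Q$, let $Z(Q)=\sum_{t\in Q}z_td_{j,t}$. Let $\Delta(Q)$ be the value of $\pi_j$ at the first point of $Q$ minus its value at the first point of the parent cell. Nothing is subtracted in generation 0. Telescoping gives

$$\sum_{t\in I_{j,T}}\pi_{j,t}z_td_{j,t}=\sum_Q\Delta(Q)Z(Q).\tag{12}$$

In each generation, the nonzero $\Delta(Q)$ form at most two families of increments over disjoint intervals. Hence, summing over generation $h$,

$$\Big(\sum_Q\Delta(Q)^2\Big)^{1/2}\le C\,2^{h(1/2-1/v)}\|\pi_j\|_{v,I_{j,T}}.\tag{13}$$

For the same generation, put $S=\sum_QZ(Q)^2/(4TA_z^2)$. Its mean $\mu$ is at most one, and

$$(S-2)_+^q\le(S-\mu)^2S^{q-2}.$$

The right side has degree $2q\le k$, so we may compute its mean for independent samples. For such samples, the term of $S$ indexed by $Q$ has $L^b$ norm at most $C_b\omega(Q)$ for every $b\ge1$. Thus all moments of $S$ are bounded, and $\operatorname{Var}S\le C\sum_Q\omega(Q)^2\le C2^{-h}$. By the Cauchy–Schwarz inequality, $\zeta=\sqrt{(S-2)_+}$ satisfies

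$$\sqrt S\le\sqrt2+\zeta,\qquad E\zeta^{2q}\le C2^{-h/2}.\tag{14}$$

*Step 3: summation.* Apply the Cauchy–Schwarz inequality to each generation in (12), and treat the two terms of (14) separately.

For the term $\zeta$, use (13) with $1/2-1/v=1/(8q)$. Apply Hölder's inequality jointly over $j$ and the probability space, and use (10) with $s=2q/(2q-1)$. Generation $h$ contributes at most $C\sqrt T\,P_T^{2/3}m^{1/(2q)}2^{-h/(8q)}$, which is summable in $h$.

For the term $\sqrt2$, use $v=2+1/H_T$ and $s=10q/(10q-1)$. Each generation contributes at most $C\sqrt T\,P_T^{2/3}H_T\,m^{1/(10q)}$. Altogether,

$$E\sum_tz_t\varepsilon_t\le C\sum_T\sqrt T\,P_T^{2/3}\big(m^{1/(2q)}+H_T^2\,m^{1/(10q)}\big).\tag{15}$$

Since $P_T\le\min\{1,(1+4EV)/T\}$, we have $\sum_TT^\gamma P_T^{2/3}\le C(1+EV)^\gamma$ for $\gamma=1/2$ and $\gamma=3/5$.

In general, $H_T\le C\ln n$ and $H_T^2m^{1/(10q)}\le m^{1/(2q)}+H_T^{5/2}$. So (15) is at most

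$$C\big(m^{1/(2q)}+\ln^{5/2}n\big)(1+EV)^{1/2}.$$

For a fixed alphabet, $H_T^2\le CT^{1/10}$, so (15) is at most

$$Cm^{1/(2q)}(1+EV)^{1/2}+Cm^{1/(10q)}(1+EV)^{3/5}.$$

Substituting in Lemma 1 and maximizing over $EV$ proves both upper bounds. □

### B. Linear Prediction

The competitors are now $g_t=\mathbf w^T\mathbf y_{t-1}$, where $\mathbf w\in\mathbb R^p$ and $\mathbf y_{t-1}=(y_{t-1},\dots,y_{t-p})^T$. Let $R_{\rm lin}$ be the minimax regret. We omit the penalty $\delta|\mathbf w|^2$ that [1] charges to the competitor. Including it would reduce our lower bounds by at most $\delta$ per weight vector.

For $t>p$, the expected loss of $\mathbf w$ is at least $\sigma^2|\mathbf w|^2$, while that of the zero vector is at most $A_x^2$. At a total cost of $pA_x^2$, we may therefore assume that $|\mathbf w|\le A_x/\sigma$, here and in Section II-C.

**Theorem 2:** If $k\in\{2,3\}$, then $cn-C\le R_{\rm lin}\le Cn$. If $k\ge4$, then $R_{\rm lin}\le C\ln n$. The latter bound is attained by (4) with $\mathbf h_t=\mathbf y_{t-1}$ and $\delta=1$, clipped to $[-B,B]$ with $B=4pA_y^3/\sigma^2$.

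Thus a clipped version of the algorithm in [1] tolerates four-wise independence, while no algorithm tolerates three-wise independence. We state the construction for the lower bound in a form that also serves the switching class.

A sign vector of length $2N$ is *free* if its entries are i.i.d. uniform. It is *paired by* $\gamma\in\{\pm1\}^N$ if its odd entries are i.i.d. uniform and entry $2i$ is $\gamma_i$ times entry $2i-1$. It is *doubled* if it is paired by the all-ones word. Put

$$\kappa=\frac{a^2}{4a^2+2\sigma^2},\qquad\lambda=\frac\kappa8,\qquad0<\rho\le\frac{\lambda^2}{4N^q}.$$

A *block* consists of $2N$ samples of the form (6). With probability $\lambda$, $\beta$ is paired by a uniform word of $\mathcal C$, and otherwise it is free. On an independent event $D$ of probability $\rho$, $\alpha$ is doubled, and otherwise it is free. The *gain* of a predictor on the block is $\sum_t[x_t^2-(x_t-\hat x_t)^2]$.

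**Lemma 2:** In a sequence of independent blocks, the noise is $(4q+3)$-wise independent. On each block, every sequential predictor has expected gain at most $\rho\kappa a^2N/2$. Given $D$, the predictor $\kappa y_{t-1}$ has expected gain at least $\kappa a^2N$, whatever the signal in the other blocks.

*Proof of Lemma 2:* Consider a nonempty product of at most $4q+3$ distinct entries of a paired vector. It has mean zero if it contains exactly one member of some pair. Otherwise it is a product of at most $2q+1$ entries of a uniform codeword, and again has mean zero. This proves the first claim.

Let $Y$ be the observed block and $\psi=P(D|Y)$. Outside $D$, $x_t$ is independent of the past and has mean zero. The largest expected gain at time $t$ is therefore

$$E\big(E[x_t|y_1,\dots,y_{t-1}]\big)^2\le a^2E\psi^2=a^2\rho\,E[\psi|D].$$

Let $Q$ be the law of $Y$ when one of $\alpha,\beta$ is doubled and the other is free. It does not matter which is which. Given $D$, the noise signs are free with probability $1-\lambda$, so $E[\psi|D]\le\lambda+E_Q\psi$.

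On the other hand, $\alpha$ is free and $\beta$ is doubled with probability at least $\lambda/(4N^q)$. Hence $\rho=E\psi\ge\lambda E_Q\psi/(4N^q)$, which gives $E_Q\psi\le\lambda$. The total expected gain is at most $4Na^2\rho\lambda=\rho\kappa a^2N/2$.

Finally, given $D$, $Ex_ty_{t-1}$ equals $a^2$ at even positions and zero at odd positions. Also $Ey_{t-1}^2\le a^2/(2\kappa)$. The expected gain of $\kappa y_{t-1}$ is thus at least $2\kappa a^2N-\kappa a^2N$. □

*Proof of Theorem 2:* For $k\le3$, take one block with $q=0$, $N=\lfloor n/2\rfloor$ and $\rho=\lambda^2/4$, followed by a free sample if $n$ is odd. The competitor uses $(\kappa,0,\dots,0)$ on $D$ and zero otherwise. Lemma 2 gives regret at least $cn-C$. Predicting zero gives the upper bound.

For $k\ge4$, write the unclipped prediction as $\mathbf y_{t-1}^TG_t^{-1}\mathbf b_t$, where

$$G_t=\frac1t\Big(I+\sum_{l\le t}\mathbf y_{l-1}\mathbf y_{l-1}^T\Big),\qquad\mathbf b_t=\frac1t\sum_{l<t}y_l\mathbf y_{l-1}.$$

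Let $\Delta_t=(G_t,\mathbf b_t)-E(G_t,\mathbf b_t)$. By (3), $E|\Delta_t|^2\le C/t$. For $t\ge2p$ we have $EG_t\succeq\sigma^2I/2$. If $|\Delta_t|\le\sigma^2/4$, the clipping is inactive, and Taylor's formula gives

$$\hat x_t=\mathbf y_{t-1}^T(\mathbf w_t+\Lambda_t\Delta_t)+O(|\Delta_t|^2).$$

Here the vector $\mathbf w_t$ and the linear map $\Lambda_t$ are deterministic and uniformly bounded. The same estimate holds when $|\Delta_t|>\sigma^2/4$, because all terms are bounded.

The main term has degree at most three in the past noise, so it is uncorrelated with $z_t$. Hence $|Ez_t\hat x_t|\le C/t$, while $Ez_tg_t=0$. Since $B\ge A_y$, clipping preserves (5), and (2) completes the proof. □

### C. Switching Linear Prediction

The competitors are now $g_t=\mathbf u_t^T\mathbf y_{t-1}$, where $\mathbf u_t\in\mathbb R^p$ changes at most $r$ times. Let $R_{\rm sw}$ be the minimax regret.

**Theorem 3:** For every $k\ge2$ and $2\le r\le n$,

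$$R_{\rm sw}\asymp r\,(n/r)^{1/(q+1)},\qquad q=\lfloor k/4\rfloor .$$

The constant in the lower bound does not depend on $k$ or $p$.

The exponent comes from a balance. The noise can imitate a predictable segment of length $L$ in about $n/L^{q+1}$ places. These imitations conceal $r$ real segments when $L^{q+1}\approx n/r$. The upper bound shows that no admissible noise does more harm. It rests on the following inequality, in which the filtration is arbitrary.

**Lemma 3:** Let $(\mathcal G_i)$ be a finite increasing sequence of σ-fields. Let $u_i\in[-1,1]$ be random variables, not necessarily adapted, that change at most $r\ge1$ times. Put $e_i=E[u_i|\mathcal G_i]-u_i$ and $\Delta_i=e_{i+1}-e_i$. Then, for $1<s\le2$,

$$E\sum_i\Delta_i^2\le Cr,\qquad E\sum_i|\Delta_i|^s\le C_s\Big(r\,E\sum_ie_i^2\Big)^{1/2}.\tag{16}$$

*Proof of Lemma 3:* Put $\bar u_i=E[u_i|\mathcal G_i]$, $v_i=E[e_i^2|\mathcal G_i]$ and $W_i=\Delta_i^2+v_i+v_{i+1}\le18$. We first show that, for $0<\delta\le1/2$,

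$$E\sum_i\frac{\Delta_i^2}{W_i+\delta^2}\le Cr\ln(1/\delta).\tag{17}$$

Let $\phi_u$ be the mixture of the uniform densities on $[u-\delta,u+\delta]$ and on $[-2,2]$, with weights $1-\delta^2$ and $\delta^2$. Define

$$\varphi_i=E[\phi_{u_i}|\mathcal G_i],\qquad\varphi_i'=E[\phi_{u_{i+1}}|\mathcal G_i]=E[\varphi_{i+1}|\mathcal G_i].$$

On $[-2,2]$ these densities lie between $\delta^2/4$ and $1/\delta$. For such densities, $\Phi(\varphi)=\int\varphi\ln\varphi$ is bounded and $L^1$-Lipschitz, both with constant $C\ln(1/\delta)$. Moreover,

$$\sum_iE\|\varphi_i'-\varphi_i\|_1\le2r,\qquad E\,\mathrm{KL}(\varphi_{i+1}\|\varphi_i')=E\Phi(\varphi_{i+1})-E\Phi(\varphi_i').$$

By telescoping, the expected divergences sum to at most $Cr\ln(1/\delta)$.

Let $H_i^2=\int(\sqrt{\varphi_{i+1}}-\sqrt{\varphi_i})^2$. Squared Hellinger distance is bounded both by divergence and by $L^1$ distance. The triangle inequality through $\varphi_i'$ therefore gives $E\sum_iH_i^2\le Cr\ln(1/\delta)$.

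Next,

$$(1-\delta^2)(\bar u_{i+1}-\bar u_i)=\int(w-\bar u_i)\big(\varphi_{i+1}(w)-\varphi_i(w)\big)\,dw.$$

The Cauchy–Schwarz inequality yields

$$(\bar u_{i+1}-\bar u_i)^2\le CH_i^2\big[(\bar u_{i+1}-\bar u_i)^2+v_i+v_{i+1}+\delta^2\big].$$

Thus the $i$th summand of (17) is at most $CH_i^2$ when $u_{i+1}=u_i$. Each of the at most $r$ other summands is at most one. This proves (17).

Taking $\delta=1/2$ gives the first bound in (16). For $0<W\le18$, keeping a term with $\delta^2\asymp W$ shows that

$$W^{s-2}\le C\sum_{\delta=1/2,1/4,\dots}\frac{\delta^{2s-2}}{W+\delta^2}.$$

Hence (17) gives $E\sum_i\Delta_i^2W_i^{s-2}\le C_sr$, where terms with $W_i=0$ are omitted. Finally, $|\Delta_i|^s\le(\Delta_i^2W_i^{s-2})^{1/2}W_i^{1/2}$ and $E\sum_iW_i\le6E\sum_ie_i^2$. The Cauchy–Schwarz inequality gives the second bound. □

*Proof of Theorem 3:* Let $L$ be the largest power of two with $L^{q+1}\le n/r$. We show that $R_{\rm sw}\asymp rL$.

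For the lower bound, take $M=\lfloor n/(2L)\rfloor\ge rL^q/4$ independent blocks with $N=L$, followed by free samples. Put $\mu=\lambda^2r/16$ and $\rho=\mu/M$. Then $\rho\le\lambda^2/(4L^q)$. By Lemma 2, the noise is admissible and every predictor has expected gain at most $\mu\kappa a^2L/2$.

Let $K$ be the number of blocks in which $D$ occurs, and let $r'=\lfloor r/2\rfloor$. The competitor uses $(\kappa,0,\dots,0)$ on the first $\min\{K,r'\}$ of these blocks and zero elsewhere. It makes at most $r$ switches. Since $K$ is binomial with mean $\mu\le r'/2$,

$$E\min\{K,r'\}\ge E\Big[K-\frac{K(K-1)}{2r'}\Big]\ge\mu-\frac{\mu^2}{2r'}\ge\frac{3\mu}4 .$$

The regret is therefore at least $\mu\kappa a^2L/4=crL$. This completes the first part of the proof. □

For the upper bound, the case $q=0$ follows by predicting zero, so let $q\ge1$. Recall that we may assume $|\mathbf u_t|\le A_x/\sigma$. Round the entries of $\mathbf u_t$ toward zero to multiples of $r/n$, at cost $Cr$. The rounded sequences form a set with $\ln|\mathcal U|\le Cr\ln(en/r)\le CrL$.

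Fix a prior and put $\mathcal E=E\sum_t|\mathbf e_t|^2$. By Lemma 1, it suffices to prove

$$\mathcal E\le C(EV+rL)\tag{18}$$

and

$$E\sum_tz_t\varepsilon_t\le C\sqrt{rL(rL+\mathcal E)}.\tag{19}$$

After rescaling, Lemma 3 applies to each coordinate of $\mathbf e_t$ along any deterministic increasing sequence of times.

To prove (18), divide the times after $p$ into intervals $I$ of length $L$. The times left over contribute at most $CL$. Call $I$ *good* if

$$\sum_{t\in I}\mathbf y_{t-1}\mathbf y_{t-1}^T\succeq\frac{\sigma^2L}2\,\mathrm{Id}.$$

Given the instance, the mean of this matrix is at least $\sigma^2L\,\mathrm{Id}$. By (3), each interval fails to be good with probability at most $CL^{-q}$. Such intervals contribute at most $CnL^{-q}\le CrL$.

On a good interval with first point $b$, we have $L|\mathbf e_b|^2\le C\sum_{t\in I}(\mathbf e_b^T\mathbf y_{t-1})^2$. Therefore

$$\sum_{t\in I}|\mathbf e_t|^2\le C\sum_{t\in I}\varepsilon_t^2+C\sum_{t\in I}|\mathbf e_t-\mathbf e_b|^2.$$

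For each of the $L$ values of $t-b$, the first bound in (16) shows that the terms $E|\mathbf e_t-\mathbf e_b|^2$ sum over all intervals to at most $Cr$. This proves (18).

To prove (19), fix a coordinate $i\le p$. Let $e_t$ be that coordinate of $\mathbf e_t$, and let $\xi_t=z_ty_{t-i}$. Set both to zero outside $1\le t\le n$. Taking $\mathbf u_t=0$ for $t\le0$ adds at most one switch.

Let $e_t^{(\ell)}=\ell^{-1}\sum_{j=0}^{\ell-1}e_{t-j}$. Then $e_t=\sum_\ell(e_t^{(\ell)}-e_t^{(2\ell)})$, where $\ell=1,2,4,\dots$. Rearranging gives

$$\sum_t\xi_te_t=\sum_\ell S_\ell,\qquad S_\ell=\frac1{2\ell}\sum_{t=1}^n(e_t-e_{t-\ell})\sum_{j=0}^{\ell-1}\xi_{t+j}.$$

Let $P\ge2q$ and $1/s+1/P=1$. By (3) and boundedness, the inner sum has $P$th absolute moment at most $C_P\ell^{P-q}$. Applying (16) to each residue class modulo $\ell$, and then the Cauchy–Schwarz inequality over the classes, gives

$$E\sum_{t=1}^n|e_t-e_{t-\ell}|^s\le C_s\sqrt{r\ell\mathcal E}.$$

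Hölder's inequality and $n\le CrL^{q+1}$ now yield, for $P\in\{2q,2q+2\}$,

$$E|S_\ell|\le\frac C\ell(r\ell\mathcal E)^{\frac1{2s}}\big(n\ell^{P-q}\big)^{\frac1P}\le CrL\Big(\frac{\mathcal E}{rL}\Big)^{\frac1{2s}}\Big(\frac\ell L\Big)^{\frac12-\frac{2q+1}{2P}}.$$

Choose $P=2q+2$ for $\ell\le L$ and $P=2q$ for $\ell>L$. The last exponent is $1/(4q+4)$ in the first case and $-1/(4q)$ in the second, so both sums over $\ell$ are geometric. Since $1/(2s)\le1/2$, their total is at most $CrL(1+\mathcal E/(rL))^{1/2}$. Summing over the $p$ coordinates proves (19) and the theorem. □

## III. Examples

The first example shows that the restriction in Theorem 1 is needed. In [1], the $m$ algorithms may be arbitrary functions of the noisy past. Let $n$ be a power of two, let $q=\lfloor k/2\rfloor$, and let $\alpha,\beta$ in (6) be uniform words of $\mathcal C$ with $N=n$. Since $\mathcal C$ is linear, all but at most $1+q\log_2n$ positions of a codeword are determined by the earlier positions.

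Consider two algorithms that both output zero at the exceptional positions. Elsewhere, the first outputs $x_t$. The second subtracts the signal from the past observations, recovers the past of $\beta$ (which is possible because $a\ne\sigma$), and outputs $a\beta_t$.

Present the two algorithms in random order. Exchanging $\alpha$ with $\beta$ and reversing the order leaves everything that the predictor sees unchanged, so (9) applies. The regret against the first algorithm is at least

$$a^2(n/2-1-q\log_2n).$$

Thus two algorithms that read the noisy past can force linear regret, even when $k$ is a small constant multiple of $n/\ln n$.

The second example lets $k$ grow with $n$ in the switching problem. Take $p=1$ and $r=2$. Since the lower bound of Theorem 3 is uniform in $k$, the regret is at least $c\,n^{1/(1+\lfloor k/4\rfloor)}$. A regret that is polynomial in $\ln n$ therefore requires $k=\Omega(\ln n/\ln\ln n)$, even for a single tap and two switches.

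## IV. Conclusion

We studied competitive prediction of a bounded individual signal in bounded, zero mean, nondegenerate noise that is $k$-wise independent. The three guarantees of [1] depend on independence in different ways. Fixed linear prediction needs exactly four-wise independence. For switching prediction, every fixed $k$ leaves a polynomial regret, whose order we found up to constants. For a finite class with outputs that do not depend on the noise, $\ln m$ is replaced by a power of $m$.

Two questions remain open. One is whether the term $\ln^5n$ in (8) can be removed for real-valued outputs. The other is whether efficient algorithms that do not know $n$ or $r$ attain the bounds obtained here through duality.
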